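\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\gls}{\mathrm{GLS}}

\title{Worst--case Accuracy and Breakdown of Iterated Generalized
Least Squares in Large Gaussian Traffic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic on the unmonitored links of a network can be predicted from a Gaussian
model in which the flow means lie in a known $p$--dimensional space and the flow
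variances are proportional to a known power of the means. The model is fitted by
iterated generalized least squares (GLS), started at ordinary least squares. On a
fixed network, every iterate after the first is asymptotically equivalent to GLS
with the true weights. We determine how far this extends when the network grows.
Let $n^{-1/2}$ be the largest relative standard error of the initial fitted flow
means, let $p=n^{\alpha+o(1)}$, and let the number of flows be polynomial in $n$.
For $0<\alpha<2$ we find the exact polynomial order of the standardized distance
between the $k$--th iterate and GLS, in the worst case over networks, mean spaces
and linear functionals. It depends on the parity of $k$. The threshold for
equivalence is $\alpha=2-2/k$ for even $k$, and $\alpha=2$ for odd $k\ge3$ and for
the limit. For every $\alpha\ge2$ we construct correctly specified models in which
the starting value is exactly GLS and yet, with probability tending to one, the
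iteration oscillates forever and every fixed point with positive fitted means has
a relative error bounded away from zero.
\end{abstract}

\section{Introduction and Preliminaries}

A backbone network carries one stream of data, or \emph{flow}, for each ordered
pair of its nodes. The load on a \emph{link} is the total of the flows routed
through it. Operators often hold measurements of some links and wish to infer the
others, a task known as network kriging \citep{chua}. A standard aid to inference
from link loads is the close relation between the variance of a flow and its mean
\citep{vardi,cao}.

\citet{vsm} combine this relation with a $p$--factor model for the flow means,
learned in advance from flow records. They estimate the factors from link loads
by iterated generalized least squares. Their main theorem says that, on a fixed
network, each iterate from the second onward is asymptotically equivalent to the
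GLS estimator that knows the true covariance. In that theory it does not matter
when the iteration is stopped.

This paper asks how large $p$ may be, relative to the effective length $n$ of the
observation window, before the theorem fails. We prove a bound valid for every
network and construct networks that attain it, up to logarithmic factors. In the
worst case the iterates are far from interchangeable. The second tolerates about
$n$ factors, the third about $n^2$, the fourth only $n^{3/2}$, and the fifth $n^2$
again. Past $n^2$ factors, reweighting can turn an exactly efficient starting
value into a sequence that never converges, and the estimating equation itself
can lose all of its consistent roots.

Section 2 gives the model, states the problem and reviews earlier work. Section 3
contains the bound and its sharpness. Section 4 describes the breakdown and its
consequences for the choice of tuning parameters. Section 5 shows that a different
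estimator avoids the breakdown when the temporal correlation is known. The
constructions and proofs are in the Appendix.

\section{Network Modeling and Estimation}

\subsection{The Mean--Variance Model}

Consider a network with $J$ flows. Let $A_o$ be the $0$--$1$ matrix that records
which flows use each observed link. In the model of \citet{vsm}, the observed
loads are
\begin{equation}\label{e:model}
 Y_o(t)=A_o\big(\mu+\sigma\diag(\mu^\gamma)Z(t)\big),\qquad \mu=F\beta>0 .
\end{equation}
The $J\times p$ matrix $F$ and the exponent $\gamma>0$ are known, and
$\beta\in\R^p$ is unknown. Powers and inequalities of vectors are taken entrywise.
The coordinates of $Z$ are independent stationary standard Gaussian sequences with
a common autocorrelation $\rho$. We keep the assumptions of that paper: $A_o$ has
full row rank and $X:=A_oF$ has full column rank. The average $\ol Y$ of
$Y_o(1),\dots,Y_o(m)$ satisfies
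\[
 \ol Y\sim N\big(X\beta,\ \sigma_m^2A_o\diag(\mu^{2\gamma})A_o^t\big),\qquad
 \sigma_m^2=\frac{\sigma^2}{m^2}\sum_{i,j=1}^m\rho(i-j),
\]
and we suppose that $\sigma_m>0$.

Call $b\in\R^p$ \emph{positive} if $Fb>0$. For such $b$, put
\[
 G(b)=\big[A_o\diag((Fb)^{2\gamma})A_o^t\big]^{-1},\qquad
 T(b)=[X^tG(b)X]^{-1}X^tG(b)\ol Y .
\]

\medskip\noindent{\bf Algorithm:} \emph{(Iterated GLS)}

\smallskip
{\it (i)} Start at the ordinary least squares (OLS) estimate
$\wh\beta_1=(X^tX)^{-1}X^t\ol Y$.

\smallskip
{\it (ii)} For $k\ge1$, compute $\wh\beta_{k+1}=T(\wh\beta_k)$. Write
$\wh\beta_\infty$ for the limit, if there is one.

\medskip
A \emph{root} is a positive $b$ with $T(b)=b$. Equivalently, it is a positive
solution of the quasi--likelihood equation $X^tG(b)(\ol Y-Xb)=0$
\citep{wedderburn,liang}. The benchmark is $\wh\beta_\gls=T(\beta)$, which cannot
be computed in practice. For a nonzero linear functional $c^t\beta$, such as the
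mean load on an unobserved link, define
\[
 \Delta_k(c)=\frac{|c^t(\wh\beta_k-\wh\beta_\gls)|}
                  {\Var(c^t\wh\beta_\gls)^{1/2}} .
\]
Theorem 1 of \citet{vsm} gives $\Delta_k(c)\to0$ in probability for each $k\ge2$,
when $m\to\infty$, $\rho$ vanishes at infinity, and everything else is fixed.

\subsection{Models of Growing Size}\label{s:growing}

To compare different networks we need a common measure of the noise. Define the
\emph{effective window length} $n$ by
\begin{equation}\label{e:n}
 \frac1n=\max_{1\le j\le J}\frac{\Var\big((F\wh\beta_1)_j\big)}{\mu_j^2}.
\end{equation}
Thus OLS fits every flow mean with relative standard error at most $n^{-1/2}$. On
a fixed network, $n$ is proportional to $\sigma_m^{-2}$. A sequence of models, with
$\gamma$ fixed, has \emph{growth exponent} $\alpha>0$ if $n\to\infty$,
$p=n^{\alpha+o(1)}$ and $J\le n^{O(1)}$.

\medskip\noindent{\sc Uniform Equivalence:} {\it Given $k$, find the values of
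$\alpha$ for which $\Delta_k(c)\to0$ in probability along every sequence of models
with growth exponent $\alpha$ and every sequence of functionals $c$.}

\medskip
In fixed dimension, \citet{cwr} study by second--order expansions how the number
of reweighting cycles affects the variance. \citet{jiang} prove that a related
iteration converges geometrically with probability tending to one. It is also
known that reweighting can fail to converge on particular data sets
\citep{marschner}.

Results in growing dimension are usually stated for $N_0$ independent observations
and a balanced design. There $n$ is of order $N_0/p$, so that $p=n^\alpha$
corresponds to $p\asymp N_0^{\alpha/(1+\alpha)}$. For generalized estimating
equations with clustered binary data, \citet{wang} obtains a consistent root when
$p=o(N_0^{1/2})$ and asymptotic normality when $p=o(N_0^{1/3})$. For M--estimators
in linear regression, \citet{portnoy} and \citet{mammen} reach $N_0^{2/3}$, up to
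logarithms. The closest work is that of \citet{lin}, who expand general
Z--estimators up to the same dimension. They show that a bias can appear at
$N_0^{1/2}$ and that the jackknife removes it. Their expansion assumes a rate of
consistency for the root, which they verify under concavity.

These papers suggest that $\alpha<2$, which corresponds to $p\ll N_0^{2/3}$,
should suffice for a well--chosen root. They do not describe the individual
iterates. Our contributions are the exact order for each iterate, a proof that the
algorithm reaches the right root with no concavity or balance condition, and
examples showing that the exponent $2$ cannot be raised even if one asks only for
consistency.

\section{Accuracy of the Iterates}

\subsection{A Bound for All Networks}

The following bound involves the routing, the factors, the true means and the
temporal correlation only through $n$, $p$ and $J$.

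\begin{theorem}\label{t:upper}
There is a constant $C$, depending only on $\gamma$, with the following property.
In the model \eqref{e:model}, let $0<\delta<1$, $\ell=\log(eJ/\delta)$ and
$g=\ell^2\sqrt p/n$, and suppose that $Cg\le1/2$. Then, for each $c\neq0$, with
probability at least $1-\delta$:

{\it (i)} The set $\{b:\mu/2\le Fb\le3\mu/2\}$ contains all the iterates and
exactly one root. The iterates converge geometrically to this root.

{\it (ii)} For all odd $k\ge3$ and for $k=\infty$,
\[
 \Delta_k(c)\le C\ell^{5/2}\Big(\frac1{\sqrt n}+\frac{\sqrt p}{n}\Big).
\]

{\it (iii)} For all even $k\ge2$,
\[
 \Delta_k(c)\le C\ell^{5/2}\Big(\frac1{\sqrt n}+\frac{\sqrt p}{n}\Big)
 +\sqrt n\,(Cg)^{k/2}.
\]
\end{theorem}

\noindent See Appendix \ref{a:proofs} for the proof.

\subsection{The Exact Worst Case}

Every term in Theorem \ref{t:upper} is needed, including the one that appears only
for even $k$. For $0<\alpha<2$, put
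\[
 f_k(\alpha)=
 \begin{cases}
 \max\big\{-\frac12,\ \frac\alpha2-1\big\},& k\ge3\text{ odd, or }k=\infty,\\[3pt]
 \max\big\{-\frac12,\ \frac\alpha2-1,\ \frac12-\frac{k(2-\alpha)}4\big\},
   & k\ge2\text{ even}.
 \end{cases}
\]

\begin{theorem}\label{t:sharp}
Fix $\gamma>0$ and $0<\alpha<2$.

{\it (i)} Along every sequence of models with growth exponent $\alpha$, for every
fixed $2\le k\le\infty$ and every sequence of functionals,
$\Delta_k(c)\le n^{f_k(\alpha)+o(1)}$ with probability tending to one.

{\it (ii)} There is a single sequence of models with growth exponent $\alpha$ that
attains all of these bounds. Namely, for every fixed $2\le k\le\infty$, the mean
load $c^t\beta$ on a suitable unobserved link satisfies
$\Delta_k(c)\ge n^{f_k(\alpha)-o(1)}$ with probability tending to one.
\end{theorem}

\noindent The models in {\it (ii)} are Scenario 1 of Appendix \ref{a:networks}.
For example, take $p=n^{7/4+o(1)}$. The third and fifth iterates are then within
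$n^{-1/8+o(1)}$ standard errors of GLS, while the fourth can be $n^{1/4-o(1)}$
standard errors away.

\medskip\noindent{\bf Remarks:}
\begin{enumerate}
\item Here is an informal account of the parity effect. One step spreads an error
in a single factor, through the weights, over many other factors. Each resulting
error is small but correlated with a residual. The next step collects these
correlations into a bias in a single factor, by the incidental--parameter
mechanism of \citet{neyman}. The round trip takes two steps and multiplies the
error by about $\sqrt p/n$. OLS starts with a small error of the first kind and a
full--sized error of the second. The odd and even iterates therefore follow the
same recursion from very different initial values.

\item The networks in our examples are strongly connected, carry a flow for every
ordered pair of nodes, and use unique shortest paths. The unobserved links named
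in the theorems share no flow with an observed link. Their kriging predictors thus
equal their fitted means, and the errors pass unchanged into prediction.

\item The fitted means depend on $F$ only through its column space. That space
contains $\mu>0$, so it is spanned by positive vectors. Hence every $F$ used here
can be obtained, up to a change of basis, by the principal component step of
\citet{vsm} from positive training data.
\end{enumerate}

\section{Breakdown and Calibration}

\subsection{Breakdown}

Once $p$ passes $n^2$, the round trip of Remark 1 can amplify errors. Ordinary
sampling noise is then enough to spoil the fit.

\begin{theorem}\label{t:break}
Fix $\gamma>0$ and $\alpha\ge2$. There are constants $c_0,C>0$ and a sequence of
models with growth exponent $\alpha$ in which every flow has true mean $1$ and
$\wh\beta_1=\wh\beta_\gls$ identically. Each model has three unobserved links, of
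true mean load $1$, such that with probability tending to one all iterates are
positive and the following hold.

{\it (i)} For the mean load on the first link, $\Delta_k(c)\ge\log n$ for all
finite $k\ge3$.

{\it (ii)} The iterates do not converge. Among any four consecutive iterates with
indices at least $C\log n$, one fits a mean load of at least $1+c_0$ to the second
link, and another fits at most $1-c_0$.

{\it (iii)} Roots exist, and every root misses the mean load on the third link by
at least $c_0$.
\end{theorem}

\noindent The models are Scenario 2 of Appendix \ref{a:networks}. Part {\it (iii)}
concerns the estimating equation itself, so damping the iteration or changing the
solver cannot repair it. In the same models, the starting value fits all the flow
means simultaneously to within $O_P(\sqrt{\log n/n})$.

\subsection{Calibration}

The problem posed in Section \ref{s:growing} now has the following answer.

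\begin{corollary}\label{c:threshold}
Let $\alpha_k=2-2/k$ for even $k\ge2$, and $\alpha_k=2$ for odd $k\ge3$ and for
$k=\infty$. Uniform equivalence holds for $\wh\beta_k$ if $\alpha<\alpha_k$, and
fails if $\alpha>\alpha_k$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccccc}
\hline
Iterate $k$ & 2 & 3 & 4 & 5 & 6 & 20 & $\infty$\\
\hline
Threshold $\alpha_k$ & 1 & 2 & 3/2 & 2 & 5/3 & 19/10 & 2\\
$\alpha_k/(1+\alpha_k)$ & 1/2 & 2/3 & 3/5 & 2/3 & 5/8 & 19/29 & 2/3\\
\hline
\end{tabular}
\caption{Critical size of $p$, as a power of $n$ (first row) and of $N_0=np$
(second row).}
\label{tab}
\end{table}

\noindent$\bullet$ {\it The choice of $k$:} The third iterate already has the best
worst--case exponent of all (Table \ref{tab}). An odd stopping index is thus the
safer choice when $p$ is large.

\smallskip
\noindent$\bullet$ {\it The choice of $m$:} For fractional Gaussian noise with
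Hurst parameter $H$, we have $\sigma_m^2=\sigma^2m^{2H-2}$. Suppose that $\sigma$
is fixed and $n=\sigma_m^{-2+o(1)}$, as in our examples. At $H=0.8$, the critical
window lengths for the second, third and fourth iterates are $p^{5/2}$, $p^{5/4}$
and $p^{5/3}$.

\smallskip
\noindent$\bullet$ {\it The choice of $\gamma$ and $p$:} The thresholds are the
same for all $\gamma>0$. They are worst--case statements, attained by specially
designed matrices $F$, and we have not optimized the logarithmic factors. They
give no reason to doubt the Internet2 analysis of \citet{vsm}, where $p=2$.

\section{Estimation Beyond the Threshold}

The limits above belong to the algorithm and its estimating equation. When $\rho$
is known they can be avoided by two standard devices: the splitting of a Gaussian
observation into independent copies \citep{rasines,leiner}, and cross--fitting
\citep{schick}.

Suppose that $\rho(m-1)<1$, and put
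\[
 Y^{\pm}=\ol Y\pm\frac{\sigma_m}{\sigma\sqrt{2-2\rho(m-1)}}\,
 \big(Y_o(m)-Y_o(1)\big).
\]
The multiplier depends only on $\rho$ and $m$. Fit OLS to $Y^-$, and use the
resulting weights in one GLS fit to $Y^+$. Do the same with the roles exchanged,
and let $\widetilde\beta$ be the average of the two fits.

\begin{proposition}\label{p:split}
There is $C=C(\gamma)$ such that, if $\ell=\log(eJ/\delta)\le n/C$, then for each
$c\ne0$, with probability at least $1-\delta$, the estimator $\widetilde\beta$ is
well defined and
\[
 |c^t(\widetilde\beta-\wh\beta_\gls)|\le
 \frac{C\ell}{\sqrt n}\,\Var(c^t\wh\beta_\gls)^{1/2}.
\]
\end{proposition}

\noindent Thus $\widetilde\beta$ is equivalent to GLS at every growth exponent.
The proof is at the end of the Appendix.

\section{Appendix}

Throughout, $a=2\gamma$. The constants $C$ and those in $O(\cdot)$ depend only on
$\gamma$, unless stated otherwise, and may change from line to line.

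\subsection{Description of the Networks and Scenarios}\label{a:networks}

Let $0<\alpha\le2$ and $s=\sigma_m\to0$. Put
\[
 L=\lceil\log(1/s)\rceil,\qquad \varepsilon=s^\alpha,\qquad
 N=\lceil\varepsilon^{-2}\rceil,\qquad \Gamma=s^2/\varepsilon .
\]
We specify $F$ by writing each flow mean as a linear form in the parameters. A
network is assembled from the following parts, which have no nodes in common.

\smallskip
\noindent$\bullet$ {\it Base and seed.} There are parameters $\nu$ and $\xi$, with
true values $1$ and $0$. Two observed links carry one flow each, with means $\nu$
and $\nu+\xi/L^6$.

\smallskip
\noindent$\bullet$ {\it Blocks.} A block has its own parameters $y$ (its
\emph{output}), $z_i$ and $t_{ie}$, for $1\le i\le N$ and $e=1,2$. Their true
values are $0$, $0$ and $1$. It also has an \emph{input} $x=(x_1,x_2)$, a pair of
linear forms in $\nu$, $\xi$ and the outputs of blocks. The true value of the
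input is written $x^0$. Put
\[
 h_{ie}=\nu+z_i+x_e,\qquad d_{i1}=z_i+\varepsilon y,\qquad
 d_{i2}=z_i-\varepsilon y .
\]
For each $(i,e)$, the block contains a directed path of two observed links. The
one--hop flows on its first and second links have means $h_{ie}+d_{ie}$ and
$h_{ie}-d_{ie}$. The two--hop flow has mean $t_{ie}$.

\smallskip
\noindent$\bullet$ {\it Targets.} A target is an unobserved link that carries one
flow.

\smallskip
Give all these links length $1$. Join one further node, the hub, to every node in
both directions by unobserved links of length $2$. Every remaining ordered pair of
nodes then has a unique shortest path, which uses hub links only. Give its flow
the mean $\nu$.

\medskip
\noindent{\bf Scenario 1} ($0<\alpha<2$). There are $L+1$ blocks, with outputs
$y_0,\dots,y_L$. Block $0$ has input $(\xi,-\xi)$, block $1$ has input
$(\nu/8,-\nu/8)$, and block $v\ge2$ has input $(y_{v-1},-y_{v-1})$. The targets
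have means $\nu+y_v$, $0\le v\le L$, and $\nu+z_1$, where $z_1$ belongs to
block $0$.

\medskip
\noindent{\bf Scenario 2} ($\alpha=2$). For a scalar $x$, write
$x^{[j]}=((j+1)x,(j-1)x)$. A \emph{gate} with scalar input $x$ consists of three
blocks, with inputs $x^{[j]}$ and outputs $y^{[j]}$, $j\in\{0,2,-2\}$. Its
\emph{value} is
\[
 q=\frac{2\lambda}{a^2}\big(4y^{[0]}-y^{[2]}-y^{[-2]}\big).
\]
Each gate comes with two targets, of means $\nu\pm q/\eta_2$. The constants
$\lambda>1$ and $\eta_2>0$ depend only on $\gamma$ and are fixed in the proof of
Theorem \ref{t:break}. There are $L^2+1$ gates, with values $q_0,\dots,q_{L^2}$.
Gate $0$ has input $\xi-q_0$, gate $1$ has input $\xi$, and gate $v\ge2$ has input
$q_{v-1}$.

\subsection{On the Update within a Block}\label{a:update}

The matrix $A_o$ has full row rank, since each observed link has a flow of its
own. Let $S_{ie}$ and $D_{ie}$ be the half--sum and half--difference of the two
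entries of $\ol Y$ on the path $(i,e)$. Their means are $t_{ie}+h_{ie}$ and
$d_{ie}$. Put
\[
 u_i=(D_{i1}+D_{i2})/2,\qquad r_i=(D_{i1}-D_{i2})/2 .
\]
At a positive point $b$, the working variance of $D_{ie}$ is proportional to
\[
 v_{ie}=(h_{ie}+d_{ie})^a+(h_{ie}-d_{ie})^a .
\]
The working regression coefficient of $S_{ie}$ on $D_{ie}$ is
$\pi_{ie}=[(h_{ie}+d_{ie})^a-(h_{ie}-d_{ie})^a]/v_{ie}\in[-1,1]$.

The parameter $t_{ie}$ occurs only in the mean of $S_{ie}$. Minimizing the GLS
criterion over it leaves a multiple of $(D_{ie}-d_{ie})^2/v_{ie}$, where the
weight $v_{ie}$ is held fixed. The problem then separates over the blocks and the
two base and seed links. The latter determine estimates $\wh\nu$ and $\wh\xi$ that
do not depend on $b$. Mark the coordinates of $T(b)$ with a plus sign. Minimizing
over $z_i$ and then over $y$ gives
\begin{equation}\label{e:update}
\begin{gathered}
 \varepsilon y^+=\frac{\sum_iw_ir_i}{\sum_iw_i},\qquad
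 z_i^+=u_i-\tau_i(r_i-\varepsilon y^+),\qquad
 t_{ie}^++h_{ie}^+=S_{ie}-\pi_{ie}(D_{ie}-d_{ie}^+),\\
 \text{where}\quad w_i=\frac1{v_{i1}+v_{i2}},\qquad
 \tau_i=\frac{v_{i1}-v_{i2}}{v_{i1}+v_{i2}} .
\end{gathered}
\end{equation}
OLS is given by the same formulas with $v_{ie}=1$ and $\pi_{ie}=0$. It is unique,
so $X$ has full column rank.

Let a bar denote an average over $i$. Both OLS and GLS estimate $y$ by
$y^\gls=\ol r/\varepsilon$, whose standard deviation is $O(s)$. If $x^0=0$, both
estimate $z_i$ by $u_i$. In Scenario 2 we have $x^0=0$ in every block, so
$\wh\beta_1=\wh\beta_\gls$. In both scenarios the GLS estimate of each target mean
has standard deviation $O(s)$.

Every OLS coordinate has standard deviation $O(sL^6)$, and that of $\wh\nu$ is $s$.
Each flow mean involves boundedly many parameters, with bounded coefficients, and
has its true value in $[7/8,9/8]$. Hence $s^2\le1/n\le Cs^2L^{12}$. Since
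$p=s^{-2\alpha+o(1)}$ and $J=O(p^2)$, both scenarios have growth exponent $\alpha$,
and
\begin{equation}\label{e:scales}
 s=n^{-1/2+o(1)},\qquad \Gamma=n^{\alpha/2-1+o(1)} .
\end{equation}
Any larger exponent can be reached by \emph{padding}: add polynomially many
observed links, each with one flow whose mean is a new parameter of true value $1$.
These parameters are estimated by the observed loads, which are all positive with
probability tending to one. Neither $n$ nor the other estimates change.

For $|x_1|,|x_2|\le1/4$, define
\[
 \tau(x)=\frac{(1+x_1)^a-(1+x_2)^a}{(1+x_1)^a+(1+x_2)^a},\qquad
 \chi(x)=a\,\frac{(1+x_1)^{a-1}+(1+x_2)^{a-1}}{(1+x_1)^a+(1+x_2)^a}.
\]
Within a block, the pairs $(u_i,r_i)$ are independent centered Gaussian vectors,
with
\[
 \Var(u_i)=\Var(r_i)=\omega^2:=\frac{s^2}8\big[(1+x_1^0)^a+(1+x_2^0)^a\big],
 \qquad \Cov(u_i,r_i)=\omega^2\tau(x^0).
\]
Let $\mathcal E$ be the event on which:
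\begin{itemize}
\item[(a)] every entry of $\ol Y$ is within $sL$ of its mean;
\item[(b)] in every block, $|\ol r|\le\varepsilon sL$ and
$|\ol{r^2}-\omega^2|+|\ol{ur}-\omega^2\tau(x^0)|\le\varepsilon s^2L$;
\item[(c)] $|\wh\xi|\ge sL^5$ and, in block $0$ of Scenario 1, $|r_1|\ge s/L$.
\end{itemize}
There are $s^{-O(1)}$ conditions in (a) and (b). By the Gaussian tail bound and
Bernstein's inequality, each fails with probability at most $Ce^{-L^2/C}$ for small
$s$. Condition (c) fails with probability $O(1/L)$, since $\wh\xi$ has standard
deviation $\sqrt2sL^6$. Thus $P(\mathcal E)\to1$. \emph{In all arguments about the
two scenarios, we assume that $\mathcal E$ holds and that $s$ is small.} In
particular, $|u_i|,|r_i|,|y^\gls|\le sL$ and $|\wh\xi|\le2sL^7$.

Call a point \emph{regular} if $\nu=\wh\nu$, $\xi=\wh\xi$ and, in every block,
\[
 |\varepsilon y|\le sL,\qquad |z_i|\le3sL,\qquad
 |t_{ie}+h_{ie}-S_{ie}|\le5sL .
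\]
The regular points form a compact convex set. By \eqref{e:update}, this set
contains $\wh\beta_1$, and it contains $T(b)$ for \emph{every} positive $b$. At a
regular point,
\[
 h_{ie}\pm d_{ie}=1+x_e+O(sL),\qquad t_{ie}=1+x_e^0-x_e+O(sL).
\]
So a regular point is positive whenever all block inputs lie in $[-1/4,1/4]^2$ and
all target means are positive.

Say that a block has \emph{tilt} $\vartheta\in[-1,1]$ at a point if, for some
$\zeta$ with $|\zeta|\le sL$,
\begin{equation}\label{e:tilt}
 |z_i-u_i+\vartheta r_i-\zeta|\le s^2L^3,\qquad 1\le i\le N .
\end{equation}
The tilt need not be unique. Every block has tilt $0$ at $\wh\beta_1$. The next
lemma says that an input becomes a tilt in one step, and a tilt becomes an output
in the following step.

\begin{lemma}\label{l:block}
Let $b$ be regular and positive, and consider a block whose input at $b$ is
$x\in[-1/4,1/4]^2$.

{\it (i)} We have $z_i^+=u_i-\tau(x)(r_i-\varepsilon y^+)+O(s^2L^2)$. In
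particular, the block has tilt $\tau(x)$ at $T(b)$.

{\it (ii)} If the block has tilt $\vartheta$ at $b$, then
\[
 y^+=y^\gls+\frac{\omega^2}{\varepsilon}\,\chi(x)\big(\vartheta-\tau(x^0)\big)
 +O\big(\Gamma(s+\varepsilon)L^4\big).
\]
\end{lemma}

\subsection{Proofs}\label{a:proofs}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Put $\kappa=n^{-1/2}$. By the choice of the constant in the theorem, we may assume
that $g$ is as small as needed. Note that $\kappa\ell\le\sqrt g$.

\smallskip
{\it Step 1: standardization.} Let $\Lambda=\sigma_m\diag(\mu^\gamma)$,
$\Sigma=A_o\Lambda^2A_o^t$ and $\Omega=X^t\Sigma^{-1}X$. Then
$\ol Y=X\beta+A_o\Lambda Z$ with $Z\sim N(0,I_J)$. The matrix
$U=\Sigma^{-1/2}X\Omega^{-1/2}$ has orthonormal columns. Complete it to an
orthogonal matrix $[U,U_\perp]$, and put
\[
 [Q,R]=\Lambda A_o^t\Sigma^{-1/2}[U,U_\perp],\qquad u=Q^tZ,\qquad r=R^tZ .
\]
The columns of $[Q,R]$ are orthonormal, so $u$ and $r$ are independent standard
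normal vectors.

Use the coordinates $\theta=\Omega^{1/2}(b-\beta)$, and write $\theta_k$ for the
iterates. With $V=\diag(\mu)^{-1}F\Omega^{-1/2}$, the vector of relative errors of
$Fb$ is $V\theta$. By the Gauss--Markov theorem and \eqref{e:n}, the rows of $V$
have length at most $\kappa$. Define a norm and a ball by
\[
 \|\theta\|_*=\|V\theta\|_\infty\le\kappa\|\theta\|_2,\qquad
 B=\{\theta:\|\theta\|_*\le1/2\}.
\]

The matrix $[U,U_\perp]^t\Sigma^{-1/2}$ sends $\ol Y-X\beta$ to $(u,r)$ and
$X(b-\beta)$ to $(\theta,0)$. It turns the working covariance into a multiple of
$[Q,R]^tW[Q,R]$, where $W=\diag((1+V\theta)^a)$. Hence $T$ becomes
\begin{equation}\label{e:Phi}
 \Phi(\theta)=u-M(\theta)r,\qquad M(\theta)=Q^tWR\,(R^tWR)^{-1}.
\end{equation}
(If $R$ has no columns, read $M(\theta)r=0$.) We have $M(0)=0$, so GLS is $u$.

On $B$ we have $2^{-a}I\preceq W\preceq2^aI$, and so $\|(R^tWR)^{-1}\|\le2^a$. The
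first two derivatives of $W$ are bounded in operator norm by $C\|h\|_*$ and
$C\|h\|_*\|h'\|_*$. The product rule gives
\begin{equation}\label{e:deriv}
 \|M'(\theta)[h]\|\le C\|h\|_*,\qquad
 \|M''(\theta)[h,h']\|\le C\|h\|_*\|h'\|_*,\qquad\theta\in B .
\end{equation}

Let $\mathcal W$ consist of the normalized rows of $V$ and the unit vector $w_c$
in the direction of $\Omega^{-1/2}c$. Then $|\mathcal W|\le J+1$, and
\begin{equation}\label{e:W}
 \Delta_k(c)=|w_c^t(\theta_k-u)|,\qquad
 \|h\|_*\le\kappa\max_{w\in\mathcal W}|w^th| .
\end{equation}

{\it Step 2: entropy.} For a metric space $(S,d)$ with covering numbers
$\mathcal N(t)$, put $\mathcal I(S)=\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$. We
use Dudley's inequality in the following form \citep[Theorem 8.1.6]{vershynin}. If
a centered continuous Gaussian process on $S$ has increments with standard
deviation at most $d$, then with probability at least $1-2e^{-x}$ its oscillation
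is at most $C(\mathcal I(S)+\sqrt x\operatorname{diam}S)$.

For a product of at most three spaces with the sum metric, $\mathcal I$ is at most
a constant times the sum of the separate integrals. A unit ball of a norm on
$\R^p$, measured in that norm, has $\mathcal N(t)\le(1+2/t)^p$ and hence
$\mathcal I\le C\sqrt p$.

Now measure a Euclidean ball of radius $\varrho$ in the norm $\|\cdot\|_*$. The
dual Sudakov inequality \citep{pajor} states that
$\log\mathcal N(t)\le C(\varrho\,\E\|u\|_*/t)^2$ for a standard normal $u$. Here
$\E\|u\|_*\le C\kappa\sqrt\ell$. We also have
$\log\mathcal N(t)\le p\log(1+2\kappa\varrho/t)$, and $\mathcal N(t)=1$ for
$t\ge\kappa\varrho$. Use the second bound for $t\le\kappa\varrho/\sqrt p$ and the
first for larger $t$. Since $\log p\le\ell$, every subset $S$ of the ball
satisfies
\begin{equation}\label{e:entropy}
 \mathcal I(S)\le C\kappa\varrho\,\ell^{3/2},\qquad
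 \operatorname{diam}S\le2\kappa\varrho .
\end{equation}

{\it Step 3: four estimates.} We show that \eqref{e:E1}--\eqref{e:E4} below hold
together with probability at least $1-\delta$. Each use of Dudley's inequality has
$x=C\ell$, which allows a union bound over $O(J\ell)$ events. First, by
\eqref{e:n} and the Gaussian tail bound,
\begin{equation}\label{e:E1}
 \|u\|_*+\|\theta_1\|_*\le C\kappa\sqrt\ell\le1/2 .
\end{equation}

Next consider the process $w^tM'(\theta)[h]r$, indexed by $\theta\in B$,
$\|h\|_*\le1$ and $\|w\|_2\le1$. It vanishes at $h=0$. By \eqref{e:deriv}, its
increments have standard deviation at most
\[
 C\big(\|\theta-\theta'\|_*+\|h-h'\|_*+\|w-w'\|_2\big).
\]
Its supremum is therefore at most $\varrho_0:=C_0\sqrt{p\ell}$, for a suitable
$C_0\ge1$. Integration along segments gives
\begin{equation}\label{e:E2}
 \|\Phi(\theta)-\Phi(\theta')\|_2\le\varrho_0\|\theta-\theta'\|_*,\qquad
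 \theta,\theta'\in B .
\end{equation}
In particular, $\|\Phi(\theta)-u\|_2\le\varrho_0\|\theta\|_*$.

For the last two estimates, condition on a value of $u$ with
$\|u\|_*\le C\kappa\sqrt\ell$. The vector $r$ remains standard normal. Define a
compact convex set and a mixed norm by
\[
 \mathcal K=\{\theta\in B:\|\theta-u\|_2\le\varrho_0\},\qquad
 \|h\|_\circ=\max\Big\{\|h\|_*,\ \frac{\|h\|_2}{2\varrho_0}\Big\}.
\]
Fix $w\in\mathcal W$, and restrict the preceding process to $\theta\in\mathcal K$
and $\|h\|_\circ\le1$. Both index sets lie in Euclidean balls of radius
$2\varrho_0$. By \eqref{e:entropy}, the supremum is at most
$C\kappa\varrho_0\ell^{3/2}\le Cg/\kappa$. Hence
\begin{equation}\label{e:E3}
 |w^t(\Phi(\theta)-\Phi(\theta'))|\le\frac{Cg}\kappa\|\theta-\theta'\|_\circ,
 \qquad\theta,\theta'\in\mathcal K,\ w\in\mathcal W .
\end{equation}

Finally, $w^tM(u)r$ has conditional standard deviation at most $C\|u\|_*$, so its
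absolute value is at most $C\kappa\ell$ with the required probability. Apply
\eqref{e:entropy} to the process $w^t(M(\theta)-M(u))r$ on the sets
$\{\theta\in B:\|\theta-u\|_2\le2^j\}$, for $0\le j\le\lceil\log_2\varrho_0\rceil$.
There are $O(\ell)$ such sets, and we obtain
\begin{equation}\label{e:E4}
 |w^t(\Phi(\theta)-u)|\le C\kappa\ell^{3/2}\big(1+\|\theta-u\|_2\big),\qquad
 \theta\in\mathcal K,\ w\in\mathcal W .
\end{equation}

{\it Step 4: convergence.} Let $\theta\in\mathcal K$. By \eqref{e:E2},
$\|\Phi(\theta)-u\|_2\le\varrho_0/2$. By \eqref{e:W}, \eqref{e:E1} and
\eqref{e:E4}, $\|\Phi(\theta)\|_*\le C\kappa\sqrt\ell+Cg\le1/2$. So $\Phi$ maps
$\mathcal K$ into itself. By \eqref{e:W}, \eqref{e:E2} and \eqref{e:E3}, it
contracts $\|\cdot\|_\circ$ there by the factor $\max\{Cg,1/2\}=1/2$.

The starting point need not lie in $\mathcal K$. However, \eqref{e:E1} and
\eqref{e:E2} give
\begin{equation}\label{e:second}
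 \|\theta_2-u\|_2\le\varrho_0\|\theta_1\|_*\le\min\{\varrho_0,\ Cg/\kappa\},
 \qquad\|\theta_2\|_*\le C\kappa\sqrt\ell+Cg ,
\end{equation}
so $\theta_2\in\mathcal K$. Every fixed point in $B$ lies in $\mathcal K$, by
\eqref{e:E2}. The contraction principle now proves {\it (i)}.

\smallskip
{\it Step 5: the two--step recursion.} For $k\ge1$ we have
$\theta_{k+1}\in\mathcal K$ and $\|\theta_{k+1}-u\|_2\le\varrho_0\|\theta_k\|_*$.
Thus \eqref{e:E4} yields
\begin{equation}\label{e:rec}
 |w^t(\theta_{k+2}-u)|\le C\kappa\ell^{3/2}+\frac{Cg}{\kappa}\|\theta_k\|_*,
 \qquad w\in\mathcal W .
\end{equation}
By \eqref{e:W} and \eqref{e:E1},
$\|\theta_{k+2}\|_*\le C\kappa\sqrt\ell+Cg\|\theta_k\|_*$. Starting from
\eqref{e:E1} and \eqref{e:second}, we find
\[
 \|\theta_k\|_*\le C\kappa\sqrt\ell\quad(k\text{ odd}),\qquad
 \|\theta_k\|_*\le C\kappa\sqrt\ell+(Cg)^{k/2}\quad(k\text{ even}).
\]
Substitution in \eqref{e:rec}, with $w=w_c$, proves {\it (ii)} and {\it (iii)} for
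finite $k\ge3$. The case $k=2$ follows from \eqref{e:second}. The case $k=\infty$
follows by taking the limit along odd $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:block}]
At a regular point, $\nu-1$, $z_i$ and $d_{ie}$ are all $O(sL)$. Since $v_{ie}$ is
even in $d_{ie}$, we have $v_{ie}=2(\nu+x_e+z_i)^a+O(s^2L^2)$. Therefore
\[
 \tau_i=\tau(x)+O(sL),\qquad w_i=w\big(1-\chi(x)z_i+O(s^2L^2)\big),
\]
where $w=[2(\nu+x_1)^a+2(\nu+x_2)^a]^{-1}$ does not depend on $i$. The first
expansion and \eqref{e:update} prove {\it (i)}, with
$\zeta=\tau(x)\varepsilon y^+$. The second gives
\[
 \varepsilon y^+=\big(\ol r-\chi(x)\,\ol{zr}+O(s^3L^3)\big)\big(1+O(sL)\big).
\]
By \eqref{e:tilt} and condition (b),
\[
 \ol{zr}=\ol{ur}-\vartheta\,\ol{r^2}+\zeta\ol r+O(s^3L^4)
 =\omega^2\big(\tau(x^0)-\vartheta\big)+O\big(s^2(s+\varepsilon)L^4\big).
\]
The factor $1+O(sL)$ contributes $O((\varepsilon sL+s^2)sL)$, which is within the
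same error. Division by $\varepsilon$ proves {\it (ii)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
Part {\it (i)} is Theorem \ref{t:upper} with $\delta=1/n$. For {\it (ii)}, take
Scenario 1, and mark the coordinates of $\wh\beta_k$ with the superscript $(k)$.
By induction with Lemma \ref{l:block}, every iterate is regular and positive,
every block has a tilt at it, and all outputs are $O(\Gamma+sL)=o(1)$. The bound
is uniform in $k$, because tilts lie in $[-1,1]$. The estimate of $\nu$ never
changes, and each target mean has GLS standard deviation $O(s)$. We treat the
three terms of $f_k$ in turn, using \eqref{e:scales}.

\smallskip
{\it The term $-1/2$.} In block $0$ we have
$\tau(\wh\xi,-\wh\xi)=(a+o(1))\wh\xi$ and $\varepsilon y_0^{(k)}=o(s/L)$. Lemma
\ref{l:block}{\it (i)} and condition (c) give
$|z_1^{(k)}-u_1|\ge(a-o(1))s^2L^4$ for all $k\ge2$. So $\Delta_k\ge s$ for the
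target $\nu+z_1$.

\smallskip
{\it The term $\alpha/2-1$.} This term matters only if $\alpha\ge1$ and $k\ge3$.
Then $\varepsilon\le s$, and block $0$ has tilt $\tau(\wh\xi,-\wh\xi)$ at
$\wh\beta_{k-1}$. Lemma \ref{l:block}{\it (ii)} gives
\[
 y_0^{(k)}-y_0^\gls=(a^2/4+o(1))\,\Gamma\wh\xi+O(\Gamma sL^4).
\]
By (c), $\Delta_k\ge\Gamma$ for the target $\nu+y_0$.

Both bounds are uniform in $k$. They therefore hold for $\wh\beta_\infty$, which
exists with probability tending to one by Theorem \ref{t:upper}.

\smallskip
{\it The third term, for $k=2j$.} We claim that
\begin{equation}\label{e:chain}
 |y_v^{(2v)}-y_v^\gls|\asymp\Gamma^v,\qquad1\le v\le j,
\end{equation}
whenever the third term of $f_k$ exceeds the second. The implied constants may
depend on $j$. Block $1$ has tilt $0$ at $\wh\beta_1$, whereas
$\tau(x^0)=\tau(1/8,-1/8)>0$. So Lemma \ref{l:block}{\it (ii)} gives
\eqref{e:chain} for $v=1$.

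For $j\ge2$, the assumption on the third term says that $(j-1)(2-\alpha)<1$. It
follows that $\varepsilon\le s$ and $sL^4=o(\Gamma^{j-1})$. Suppose that
\eqref{e:chain} holds for $v-1$, where $2\le v\le j$. Since $|y_{v-1}^\gls|\le sL$,
we have $|y_{v-1}^{(2v-2)}|\asymp\Gamma^{v-1}$. By Lemma \ref{l:block}{\it (i)},
block $v$ has a tilt of this order at $\wh\beta_{2v-1}$. In that block
$\tau(x^0)=0$, and the error in Lemma \ref{l:block}{\it (ii)} is
$O(\Gamma sL^4)=o(\Gamma^v)$. This proves \eqref{e:chain}.

For the target $\nu+y_j$, then, $\Delta_k$ is at least a constant times
$\Gamma^j/s=n^{1/2-k(2-\alpha)/4+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:break}]
By padding, it suffices to treat $\alpha=2$. Take Scenario 2. All true flow means
equal $1$, and we have seen that $\wh\beta_1=\wh\beta_\gls$. Here
$\varepsilon=s^2$, $\Gamma=1$ and $\omega^2/\varepsilon=1/4$.

\smallskip
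{\it Step 1: the response of a gate.} For small scalars $x,x'$, put
$P_j=\tau(x^{[j]})\,\chi(x'^{[j]})$ and
\[
 \psi(x,x')=\frac{4P_0-P_2-P_{-2}}{2a^2}.
\]
Taylor expansion gives
\[
 \tau(x,-x)=ax\Big(1+\frac{1-a^2}3x^2+O(x^4)\Big),\qquad
 \chi(x,-x)=a\big(1+(1-a)x^2+O(x^4)\big).
\]
Dividing the arguments $1+jx\pm x$ by $1+jx$, and likewise for $x'$, we obtain
\[
 P_j=\frac{a^2x}{(1+jx)(1+jx')}
 \Big(1+\frac{1-a^2}3x^2+(1-a)x'^2+O(|x|^3+|x'|^3)\Big).
\]
Hence $\psi(x,x')=x(1-\phi(x,x'))$, where
\[
 \phi(x,x')=4(x^2+xx'+x'^2)+\frac{a^2-1}3x^2+(a-1)x'^2+O(|x|^3+|x'|^3).
\]
The quadratic part is at least $x^2+x'^2$ for every $a>0$. We may thus fix
$0<\eta\le1/12$ so that $x^2/2\le\phi(x,x')\le1/6$ on $[-\eta,\eta]^2$. Put
\[
 \lambda=1+\eta^2/4,\qquad\eta_1=\eta-\eta^3/8,\qquad\eta_2=\eta-\eta^3/16 .
\]
On this square,
\begin{equation}\label{e:sat}
 |\lambda\psi(x,x')|\le\lambda\eta(1-\eta^2/2)\le\eta-\eta^3/4 .
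\end{equation}
Since $\phi\to0$ at the origin, we may also fix $0<\eta_0<\eta/3$ and
$1<\lambda_2<\lambda_1$ so that
\begin{equation}\label{e:expand}
 \lambda(1-2\phi(x,x'))\ge\lambda_1\qquad\text{for }|x|,|x'|\le3\eta_0 .
\end{equation}

Say that a gate has \emph{state} $x$ if its three blocks have tilts
$\tau(x^{[j]})$. Suppose that, at a regular positive point $b$, a gate has state
$x$ and input $x'$, both in $[-\eta,\eta]$. By Lemma \ref{l:block}, at $T(b)$ it
has state $x'$ and value
\begin{equation}\label{e:gate}
 q^+=\lambda\psi(x,x')+O(sL^4).
\end{equation}

{\it Step 2: an invariant set.} Let $\mathcal G$ be the compact set of regular
points at which every gate has $|q|\le\eta_1$ and a state in $[-\eta,\eta]$. It
contains $\wh\beta_1$. Let $b$ lie in the convex hull $\mathcal C$ of $\mathcal G$.
Then $b$ is regular, its gate inputs lie in $[-\eta,\eta]$, and its target means
are at least $1-sL-\eta_1/\eta_2>0$. So $b$ is positive.

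Condition \eqref{e:tilt} is jointly convex in the point, $\vartheta$ and $\zeta$.
Each gate therefore has, at $b$, a triple of tilts that is a convex combination of
triples $(\tau(x^{[j]}))_j$ with $|x|\le\eta$. The formula in Lemma
\ref{l:block}{\it (ii)} is affine in the tilt. Hence the value of the gate at
$T(b)$ is, up to $O(sL^4)$, a convex combination of numbers $\lambda\psi(x,x')$.
By \eqref{e:sat} and Lemma \ref{l:block}{\it (i)}, we get
$T(\mathcal C)\subset\mathcal G$. Thus all iterates lie in $\mathcal G$ and are
positive. Brouwer's theorem gives a root in $\mathcal C$.

\smallskip
{\it Step 3: part (i).} For $k\ge3$, gate $1$ has state and input $\wh\xi$ at
$\wh\beta_{k-1}$. By \eqref{e:gate} and (c), $q_1^{(k)}=(\lambda+o(1))\wh\xi$,
uniformly in $k$. Its GLS value is $O(sL)$. For the target $\nu+q_1/\eta_2$ this
gives $\Delta_k\ge L^5/C\ge\log n$.

\smallskip
{\it Step 4: part (ii).} Let $x_k=\wh\xi-q_0^{(k)}$ be the input of gate $0$ at
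$\wh\beta_k$. Its state at $\wh\beta_1$ is $0$, so \eqref{e:gate} gives
$x_1,x_2=\wh\xi+O(sL^4)$ and
\[
 x_{k+2}=\wh\xi-\lambda\psi(x_k,x_{k+1})+O(sL^4),\qquad k\ge1 .
\]
Put $x_*=\wh\xi/(1+\lambda)$, $e_k=x_k-x_*$ and $\phi_k=\phi(x_k,x_{k+1})$. Then
$e_1,e_2=(\lambda+o(1))x_*$, and
\[
 e_{k+2}=-\lambda(1-\phi_k)e_k+\lambda\phi_kx_*+O(sL^4).
\]
Since $sL^4=o(|x_*|)$, it follows that, uniformly in $k$,
\begin{equation}\label{e:flip}
 |e_k|\ge|x_*|\quad\Longrightarrow\quad
 -e_{k+2}/e_k\ge\lambda(1-2\phi_k)-o(1)\ge1/2 .
\end{equation}

Let $E_k=\max\{|e_k|,|e_{k+1}|\}$, so that $E_1,E_2\ge|x_*|$. If
$|x_*|\le E_k\le\eta_0$, then $x_k,x_{k+1},x_{k+2}$ lie in $[-3\eta_0,3\eta_0]$.
Applying \eqref{e:expand} and \eqref{e:flip} at the index that attains $E_k$, we
get $E_{k+2}\ge\lambda_2E_k$. If $E_k>\eta_0$, then \eqref{e:flip} gives
$E_{k+2}\ge\eta_0/2$. By induction,
\[
 E_{k+2}\ge\min\{\lambda_2E_k,\ \eta_0/2\}\qquad\text{for all }k\ge1 .
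\]
So $E_k\ge\eta_0/2$ for all $k\ge CL$. For each such $k$, some $i\in\{k,k+1\}$ has
$|e_i|\ge\eta_0/2$. By \eqref{e:flip}, $e_{i+2}$ has the opposite sign and
$|e_{i+2}|\ge\eta_0/4$. The fitted mean of the target $\nu+q_0/\eta_2$ at
$\wh\beta_i$ is $1-e_i/\eta_2+o(1)$. This proves {\it (ii)}, with
$c_0=\eta_0/(5\eta_2)$.

\smallskip
{\it Step 5: part (iii).} Let $b$ be any root, whether or not it lies in
$\mathcal C$. It is regular, because $b=T(b)$. Its target means are positive, so
every gate has $|q|<\eta_2\wh\nu$, and every gate input lies in $[-\eta,\eta]$. By
Lemma \ref{l:block}{\it (i)}, the input $x$ of each gate is also a state of that
gate. Thus \eqref{e:gate} gives $q=\lambda\psi(x,x)+O(sL^4)$.

If $sL^5\le|x|\le\eta_0$, then $|q|\ge\lambda_2|x|$ by \eqref{e:expand}. If
$|x|>\eta_0$, then $|q|\ge\eta_0/2$, because $\phi\le1/6$. Gate $1$ has input
$\wh\xi$, so induction along the gates gives
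\[
 |q_v|\ge\min\{\lambda_2^v\,sL^5,\ \eta_0/2\},\qquad1\le v\le L^2 .
\]
For $v=L^2$ the minimum is $\eta_0/2$. Hence $b$ misses the mean of the target
$\nu+q_{L^2}/\eta_2$ by at least $c_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:threshold}]
For $0<\alpha<2$, the sign of $f_k(\alpha)$ is that of $\alpha-\alpha_k$, and
Theorem \ref{t:sharp} applies. For $\alpha\ge2$ and $3\le k\le\infty$, use Theorem
\ref{t:break}. For $\alpha\ge2$ and $k=2$, pad the version of Scenario 1 that has
exponent $3/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:split}]
Since $\rho$ is even, $Y_o(1)$ and $Y_o(m)$ have the same covariance with $\ol Y$.
So $Y^+-\ol Y$ is independent of $\ol Y$, and its law is $N(0,\Sigma)$. It follows
that $Y^+$ and $Y^-$ are independent, each with law $N(X\beta,2\Sigma)$.

In the notation of the proof of Theorem \ref{t:upper}, compute
$u^\pm,r^\pm,\theta_1^\pm$ from $Y^\pm$. With probability at least $1-\delta/2$, we
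have $\|\theta_1^\pm\|_*\le C\kappa\sqrt\ell\le1/2$. Since $(u^++u^-)/2=u$,
formula \eqref{e:Phi} shows that the standardized difference between
$\widetilde\beta$ and GLS is
\[
 -\tfrac12\,w_c^tM(\theta_1^-)r^+-\tfrac12\,w_c^tM(\theta_1^+)r^- .
\]
Given $\theta_1^-$ in the stated range, the first term is centered normal, with
standard deviation at most $C\kappa\sqrt\ell$ by \eqref{e:deriv}. The same holds
for the second term given $\theta_1^+$. The Gaussian tail bound completes the
proof.
\end{proof}

\end{document}
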